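# On the optimal order of derivative-free complexity for approximate local minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dodangeh, Vicente and Zhang showed that no positive spanning set improves the factor $n^2$ in the complexity bound of direct search, and suggested that randomization offers a real advantage. We study the optimal order and the value of randomization over all methods that use exact function values, for optimality of a fixed order $q\ge2$.

Let $f:\mathbb R^n\to\mathbb R$ have an $L$-Lipschitz $q$-th derivative and initial gap at most $\Delta$. We seek a point from which no step of length at most $\alpha$ decreases $f$ by more than $L\alpha^{q+1}$. Put $T=\Delta/(L\alpha^{q+1})$, and assume that $n$ and $T$ exceed a constant depending on $q$ and that $T\le2^{n/40}$. We prove that the deterministic complexity is $\Theta(n^qT)$. For $q\ge3$, randomized methods still need $\Omega(n^qT/\log^{q-1}n)$ evaluations.

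Order two is the exception. If the gradient is also $\kappa L\alpha$-Lipschitz, with $\kappa$ a sufficiently large constant, then the deterministic complexity remains $\Theta(n^2T)$, while the randomized one lies between $\Omega(nT)$ and $\mathcal O(nT\log n)$. These orders also hold for the usual second-order stationary points.

**Keywords:** Derivative-free optimization, direct search, worst case complexity, optimal order, randomization, rank-one tensors.

**AMS Subject Classification (2020):** 90C56, 90C26, 90C60.

## 1. Introduction

We consider the unconstrained problem

$$\min_{x\in\mathbb R^n}f(x)$$

when only values of $f$ are available. Vicente [17] proved that direct search finds a gradient of norm at most $\epsilon$ within $\mathcal O(n^2\epsilon^{-2})$ evaluations. Dodangeh, Vicente and Zhang [6] used sphere covering to show that no choice of positive spanning sets lowers the factor $n^2$ in that bound. Since random polling achieves a factor $n$ [10], they read their result as evidence in favor of randomization.

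That comparison is between two upper bounds for one family of methods, and at first order deterministic finite differences also achieve a factor $n$. We ask what the optimal order of the worst case complexity (WCC) is over all derivative-free methods once first-order stationarity is not enough, and whether randomization changes it.

The known upper bounds depend on the method. The second-order direct search of [9] has a factor $n^5$. Cubic regularization [11] with finite differences has a factor $n^2$ (see [4]). Reusing Hessians lowers this to $n^{3/2}$ when the goal is a small gradient [7]. With derivatives available, optimality of order $q$ can be reached in $\mathcal O(\epsilon^{-(q+1)})$ iterations [5].

The lower bounds in [1, 3] count derivative evaluations and contain no factor in $n$. It is folklore that a deterministic method may need $\Omega(n)$ Hessian-vector products to leave one saddle point (see [8, Section 9.2]). Peng, Tang and Jia [12] study the price of determinism for first-order stationarity under a bound on the curvature trace. We know of no published lower bound that multiplies the number of iterations by the cost $n^q$ of a full Taylor model, for any $q\ge2$.

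We prove such a bound for large $n$, provided that the iteration parameter $T$ lies between a constant and $2^{n/40}$. In this range:

- Rebuilding a polynomial model at every step is optimal among deterministic methods. In particular, $\epsilon$-second-order points cost $\Theta(n^2\sqrt L\,\Delta\,\epsilon^{-3/2})$ evaluations.
- For $q\ge3$, randomization saves at most a power of $\log n$.
- For $q=2$, randomization saves a factor $n$, up to a logarithm, when the Lipschitz constant of the gradient is a large fixed multiple of the curvature tolerance.

Two facts underlie the proof. The first plays the role of the covering lemma of [6]: too few evaluations leave a rank-one tensor almost orthogonal to everything that has been measured. The second is that $2^J$ such tensors can be hidden one after another in a smooth function, using a number of auxiliary variables that is essentially linear in $J$.

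Section 2 defines the methods and the problems. Section 3 collects the upper bounds, which follow standard ideas. Section 4 contains the main results, and Section 5 discusses their limits.

## 2. A class of derivative-free methods

A *deterministic method* chooses each evaluation point as a measurable function of the exact values seen so far, and finally returns a point. It knows the parameters of the problem class, and its computations are free. A *randomized method* may also use a random seed. Direct search is included, whatever its polling sets and search step.

The *deterministic complexity* of a problem is the least budget of evaluations with which some deterministic method solves every instance. The *randomized complexity* is defined likewise, with success probability at least $1/2$ on every instance.

Fix $q\ge2$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $q$ and may change from line to line. Derivatives are measured in the operator norm.

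**Assumption 2.1.** *The function $f$ is $q$ times continuously differentiable, $\nabla^qf$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.*

We call $x$ an *$\alpha$-minimizer* if

$$f(x+s)\ \ge\ f(x)-L\alpha^{q+1}\qquad\text{whenever }\|s\|\le\alpha .$$

At such a point a poll with step size $\alpha$ and forcing function $L\alpha^{q+1}$ fails along every direction in the unit ball. We write $T=\Delta/(L\alpha^{q+1})$.

For $q=2$ we also use the notion of [11]. An *$\epsilon$-second-order point* satisfies

$$\|\nabla f(x)\|\le\epsilon,\qquad \nabla^2f(x)\succeq-\gamma I,\qquad\text{where }\gamma=\sqrt{L\epsilon}.$$

We write $T_\epsilon=\sqrt L\,\Delta\,\epsilon^{-3/2}=L^2\Delta/\gamma^3$. Such a point is an $\alpha$-minimizer for $\alpha=2\gamma/L$, because

$$\epsilon\alpha+\tfrac12\gamma\alpha^2+\tfrac16L\alpha^3=\tfrac23L\alpha^3. \tag{1}$$

For this $\alpha$ we have $T=T_\epsilon/8$.

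## 3. Worst case complexity of model-based methods

Interpolate $f$ by a polynomial of degree $q$ at the $\binom{n+q}q$ points $x+t\beta$, where $\beta\in\mathbb N_0^n$ and $\sum\beta_i\le q$. The Taylor remainder at these points is $\mathcal O(Lt^{q+1})$. Hence the coefficients of the interpolant tend to the Taylor coefficients as $t\to0$, uniformly in $x$ and $f$. We can thus compute the Taylor polynomial to any prescribed accuracy.

**Theorem 3.1.** *Under Assumption 2.1, a deterministic method finds an $\alpha$-minimizer within $Cn^q(T+1)$ evaluations. For $q=2$, a deterministic method finds an $\epsilon$-second-order point within $Cn^2(T_\epsilon+1)$ evaluations.*

*Proof:* Put $\rho=L\alpha^{q+1}$. Since $(q+1)!\ge6$, we can build a model with error at most $\rho/5$ on the ball of radius $\alpha$ around $x$. Move to a minimizer of the model on this ball if that decreases $f$ by at least $\rho/2$. This happens at most $2T$ times. Otherwise no point of the ball decreases $f$ by more than $\rho/2+2\rho/5$, and we stop.

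For the second claim, compute $g$ and $H$ within $\epsilon/100$ and $\gamma/100$ of the gradient and the Hessian. A global minimizer $s$ of $g^\top s+\frac12s^\top Hs+\frac L3\|s\|^3$ satisfies [11]

$$g+Hs+L\|s\|s=0,\qquad H+L\|s\|I\succeq0.$$

If $\|s\|<\gamma/(3L)$, these relations show that $x+s$ is an $\epsilon$-second-order point. Otherwise, they give $g^\top s+\frac12s^\top Hs\le-\frac L2\|s\|^3$, and so

$$f(x)-f(x+s)\ge\left(\tfrac12-\tfrac16-\tfrac9{100}-\tfrac3{200}\right)L\|s\|^3\ge\frac{\gamma^3}{135L^2}.$$

We then move to $x+s$, which happens at most $135T_\epsilon$ times. ∎

The next result is a simple form of randomized negative curvature descent (see, for instance, [18]).

**Theorem 3.2.** *Let $q=2$, let Assumption 2.1 hold, and let $\nabla f$ be $\kappa\gamma$-Lipschitz with $\kappa\ge1$. The randomized complexity of finding an $\epsilon$-second-order point is at most $Cn\kappa(T_\epsilon+1)\log(2n\kappa)$.*

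*Proof:* Put $\nu=\kappa\gamma$. Finite differences give gradients and Hessian-vector products to any prescribed accuracy with $\mathcal O(n)$ evaluations. Perform $\lceil80T_\epsilon\rceil$ rounds of the following kind.

First, take steps $-g/\nu$, with $\|g-\nabla f\|\le\epsilon/4$, until $\|g\|\le3\epsilon/4$, and record the point $x$ reached. Each step gains at least $3\epsilon^2/(32\nu)$, so all rounds together contain $\mathcal O(\kappa T_\epsilon)$ such steps.

Second, apply $I-\nabla^2f(x)/\nu$ to a uniformly random unit vector $k=\lceil4\kappa\log(32n\kappa)\rceil$ times, and normalize the result to obtain $v$. Move to one of $x\pm(\gamma/L)v$ if that gains at least $\gamma^3/(20L^2)$. There are at most $20T_\epsilon$ such moves.

Suppose that the Hessian has an eigenvalue below $-\gamma$. With probability at least $1/2$, the initial vector has a component of size at least $1/(2\sqrt n)$ along its eigenvector. The squared mass of $v$ on eigenvalues above $-3\gamma/4$ is then at most $4ne^{-k/(4\kappa)}\le1/(8\kappa)$, so $v^\top\nabla^2f(x)v\le-\gamma/2$. Accurate enough differences preserve this with $-0.45\gamma$, and Taylor's formula shows that a move is made.

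The expected number of recorded points that are not $\epsilon$-second-order points is therefore at most $40T_\epsilon$. Return a recorded point chosen uniformly at random. ∎

## 4. The optimal order of the worst case complexity

Our main result is the following.

**Theorem 4.1.** *For each $q\ge2$ there are $c,C>0$ such that the following holds whenever $n\ge C$ and $C\le T\le2^{n/40}$. Under Assumption 2.1, finding an $\alpha$-minimizer has*

1. *deterministic complexity between $c\,n^qT$ and $Cn^qT$;*
2. *randomized complexity at least $c\,n^qT/\log^{q-1}n$, if $q\ge3$;*
3. *randomized complexity at least $c\,nT$, if $q=2$.*

*The lower bounds hold even for $C^\infty$ functions that also satisfy $\|\nabla^kf\|\le CL\alpha^{q+1-k}$ for $2\le k\le q$.*

### Hiding a rank-one tensor

On $(\mathbb R^d)^{\otimes q}$, let $\|\cdot\|$ be the Euclidean norm and let $\|\cdot\|_{\rm op}\le\|\cdot\|$ be the norm as a multilinear form. Let $u_1,\dots,u_q$ be independent and uniform in $\{\pm d^{-1/2}\}^d$, and put $U=u_1\otimes\dots\otimes u_q$. The entries of $U$ are uncorrelated. Hence a fixed orthogonal projection $\Pi$ of rank at most $M$ satisfies

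$$\mathbb E\|\Pi U\|^2\le M/d^q. \tag{2}$$

This will suffice against deterministic methods. Against randomized ones, $U$ is drawn first and $\Pi$ adapts to it. We then mask $U$ by Gaussian noise, as in the spiked tensor model [13]. Truncated likelihood ratios were used for adaptive queries to spiked matrices in [14].

**Lemma 4.1.** *Let $K\ge1$ and $0<a<1$. There are $c_0,d_0>0$, depending only on $q,K,a$, with the following property. Let $d\ge d_0$, let $\lambda=\sqrt{Kd}$, and let $W$ be a standard Gaussian tensor independent of $U$. Choose tensors $B_1,\dots,B_M$, each as a function of the previous answers $\xi_t=\langle\lambda U+W,B_t\rangle$, and let $\Pi$ project onto their span. If*

$$M\le c_0d\quad(q=2),\qquad M\le c_0d^q/\log^{q-1}d\quad(q\ge3),$$

*then $\|\Pi U\|^2>a$ has probability at most $1/10$.*

The proof uses Pinsker's inequality and the following standard facts, for $k\le q$. The third is in [15, Chapter 4], and the others are in [2].

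**(F1)** (Bonami.) If $\|B\|\le1$ and $r\ge2$, then $\|\langle u_1\otimes\dots\otimes u_k,B\rangle\|_{L^r}\le(r/d)^{k/2}$.

**(F2)** (Convex concentration, applied to one factor at a time.) If $Z(u_1,\dots,u_k)$ is convex and 1-Lipschitz in each argument, then $\Pr(Z>\mathbb EZ+t)\le e^{-cdt^2}$ for $t\ge0$.

**(F3)** For $d^2\times d$ matrices $A_i$ and independent random signs $\varepsilon_i$,

$$\mathbb E\Big\|\sum\varepsilon_iA_i\Big\|^2\le C\log d\,\max\Big\{\Big\|\sum A_i^\top A_i\Big\|,\Big\|\sum A_iA_i^\top\Big\|\Big\}.$$

**(F4)** If $\xi$ has a smooth positive density $g$ with respect to $N(0,1)$, then its relative entropy is at most $\frac12\mathbb E[(\log g)'(\xi)^2]$. Moreover, $\mathbb E_PZ\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^Z$ for all laws $P,Q$ and bounded $Z$.

*Proof of Lemma 4.1:* By Gram–Schmidt we may take the $B_t$ orthonormal, replacing a redundant measurement by a new direction. Given $U$ and the past, $\xi_t$ then has law $N(\lambda\langle U,B_t\rangle,1)$. Let $\mathbb Q$ be the law under which $\xi=(\xi_t)$ is standard Gaussian and independent of $U$.

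If $q=2$, then by (2) the relative entropy of $\mathbb Q$ with respect to the true law is $\frac12\lambda^2\mathbb E_{\mathbb Q}\|\Pi U\|^2\le Kc_0/2$. Also $\mathbb Q(\|\Pi U\|^2>a)\le c_0/(ad)$. Pinsker's inequality gives the claim.

Now let $q\ge3$. It suffices to treat small $a$. In this proof, constants may depend on $q$ and $K$ but not on $a$, and $d$ is large in terms of all three. Write $U=V\otimes u$ with $u=u_q$.

*Step 1: truncation.* Let $\Pi_t$ project onto the span of $B_1,\dots,B_t$, and put

$$t_*=\max\{0\le t\le M:\|\Pi_tU\|^2\le a\},\qquad \mu_t=\lambda\langle U,B_t\rangle\mathbf 1_{\{t\le t_*\}}.$$

Then $\mu_t$ is a function of $(U,\xi_1,\dots,\xi_{t-1})$, and $\sum\mu_t^2\le b:=Kad$. Let $\mathbb P$ be the law under which $\xi_t$ is conditionally $N(\mu_t,1)$. It agrees with the true law until the truncation acts, so $\{t_*<M\}$ has the same probability under both. By Markov's inequality, it suffices to prove

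$$\mathbb E_{\mathbb P}\|\Pi U\|^2\le Ca^2. \tag{3}$$

The density $\ell=d\mathbb P/d\mathbb Q=\exp\sum(\mu_t\xi_t-\mu_t^2/2)$ satisfies $\mathbb E_{\mathbb Q}\ell^r\le e^{r(r-1)b/2}$ for $r\ge1$. Put $p=b+1\le Cad$. Hölder's inequality gives

$$\mathbb E_{\mathbb P}Z\le\sqrt e\,\|Z\|_{L^p(\mathbb Q)}\qquad(Z\ge0). \tag{4}$$

*Step 2: conditional means.* Define

$$\bar u=\mathbb E_{\mathbb P}[u\mid V,\xi,t_*],\qquad \bar V=\mathbb E_{\mathbb P}[V\mid u,\xi,t_*].$$

Write $\bar V=\|\bar V\|\,B(u,\xi,t_*)$ with $\|B\|=1$. Since $\|\bar V\|$ is the conditional mean of $\langle V,B\rangle$,

$$\mathbb E_{\mathbb P}\|\bar V\|^2\le\mathbb E_{\mathbb P}\max_{0\le t\le M}\langle V,B(u,\xi,t)\rangle^2\le\sqrt e\,(M+1)^{1/p}(2p/d)^{q-1}.$$

Here we used (4), (F1) and the independence of $V$ and $(u,\xi)$ under $\mathbb Q$. The same argument applies to $\|\bar u\|^4$. As $(M+1)^{1/p}\le2$ and $q\ge3$,

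$$\mathbb E_{\mathbb P}\|\bar V\|^2\le Ca^2,\qquad\mathbb E_{\mathbb P}\|\bar u\|^4\le Ca^2. \tag{5}$$

This is the only use of $q\ge3$.

*Step 3: marginal entropies.* For $S=u$ or $S=V$, let $I_S$ be the relative entropy of the law of $(S,\xi)$ under $\mathbb P$ with respect to its law under $\mathbb Q$. Given $S$ and the past, $\xi_t$ is a Gaussian mixture. Its density $g$ with respect to $N(0,1)$ satisfies $(\log g)'(\xi_t)=\mathbb E_{\mathbb P}[\mu_t\mid S,\xi_1,\dots,\xi_t]$. The chain rule, (F4) and Jensen's inequality give

$$I_S\le\frac12\sum_t\mathbb E_{\mathbb P}\big(\mathbb E_{\mathbb P}[\mu_t\mid S,\xi,t_*]\big)^2\le\frac{\lambda^2}2\,\mathbb E_{\mathbb P}\big\|\Pi\,\mathbb E_{\mathbb P}[U\mid S,\xi,t_*]\big\|^2 .$$

In view of (5),

$$I_u\le Ca^2d,\qquad I_V\le Cd\,\mathbb E_{\mathbb P}\|\Pi(V\otimes\bar u)\|^2. \tag{6}$$

*Step 4: heavily measured directions.* Fix $\xi$, and hence $\Pi$. With $V$ distributed as under $\mathbb Q$, the quadratic form $w\mapsto\mathbb E_V\|\Pi(V\otimes w)\|^2$ has trace $M/d^{q-1}$. Let $\mathcal H$ be spanned by its eigenvectors with eigenvalue above $a^2/\log^{q-1}d$. Taking $c_0=a^4$ gives $\dim\mathcal H\le a^2d$. Put

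$$X=\max_{w\perp\mathcal H,\ \|w\|\le1}\|\Pi(V\otimes w)\|,\qquad Y=\|P_{\mathcal H}u\|,$$

where $P_{\mathcal H}$ is the orthogonal projection. For every $w$,

$$\|\Pi(V\otimes w)\|\le X\|w\|+\|P_{\mathcal H}w\|. \tag{7}$$

Clearly $\mathbb E_uY^2\le a^2$. To bound $X$, consider $0\preceq\Sigma\preceq I$ on $(\mathbb R^d)^{\otimes(k+1)}$. Let $\Sigma[u_1,\dots,u_k]$ be the $d\times d$ matrix of its quadratic form restricted to the tensors $u_1\otimes\dots\otimes u_k\otimes w$. We claim that

$$\mathbb E\|\Sigma[u_1,\dots,u_k]\|\le(C\log d)^k\big(\|\mathbb E\,\Sigma[u_1,\dots,u_k]\|+1/d\big).$$

For $k=1$, split $\Sigma^{1/2}$ into column blocks $A_1,\dots,A_d$ and apply (F3), using $\sum A_iA_i^\top=\Sigma\preceq I$ and $\sum A_i^\top A_i=d\,\mathbb E\,\Sigma[u_1]$. Fixing a factor or averaging over it preserves $0\preceq\Sigma\preceq I$, so the claim follows by induction.

Apply the claim with $k=q-1$ to $\Pi$ compressed to $\mathcal H^\perp$ in the last factor. It gives $\mathbb E_VX^2\le Ca^2$. By (F2), both $Z=X$ and $Z=Y$ therefore satisfy

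$$\mathbb Q(Z>Ca+t)\le e^{-cdt^2}\qquad(t\ge0). \tag{8}$$

*Step 5: conclusion.* By (8), $\mathbb E_{\mathbb Q}\exp(cd(Z-Ca)_+^2)\le2$ for a smaller $c$. Since $Y$ depends only on $(u,\xi)$ and $X$ only on $(V,\xi)$, (F4) and (6) give

$$\mathbb E_{\mathbb P}Y^2\le C(a^2+I_u/d)\le Ca^2,\qquad\mathbb E_{\mathbb P}X^2\le C(a^2+I_V/d). \tag{9}$$

Also $\mathbb E_{\mathbb P}X^4\le C(a+\sqrt{p/d})^4\le Ca^2$ by (4) and (8), and $\mathbb E_{\mathbb P}\|P_{\mathcal H}\bar u\|^2\le\mathbb E_{\mathbb P}Y^2$ by Jensen's inequality. From (5) and (7),

$$\mathbb E_{\mathbb P}\|\Pi(V\otimes\bar u)\|^2\le2\big(\mathbb E_{\mathbb P}X^4\;\mathbb E_{\mathbb P}\|\bar u\|^4\big)^{1/2}+2\,\mathbb E_{\mathbb P}Y^2\le Ca^2 .$$

Hence $I_V\le Ca^2d$ by (6), and $\mathbb E_{\mathbb P}X^2\le Ca^2$ by (9). Inequality (7) with $w=u$ now proves (3). ∎

### Hiding many tensors in sequence

Hidden paths and chains of gates are classical in lower bounds [3, 16]. The chain in [3] uses a new dimension for each link. Ours is recursive, so that all hidden tensors share the same variables.

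Let $0\le J\le n/40$. Split the variables into blocks $y_1,\dots,y_q\in\mathbb R^d$, with $d=\lfloor n/(2q)\rfloor$, and blocks $z_j,z_j'\in\mathbb R^{d_j}$ for $1\le j\le J$. Here

$$d_j=8+\left\lceil\frac{4\log_2(100n^q)}j\right\rceil,\qquad w_j=(3/2)^j,\qquad R_j=3\,(9/5)^j .$$

Since $2\sum d_j\le18J+C\log^2n\le n/2$ for large $n$, the blocks fit. Any remaining variables are unused.

Fix a smooth nonincreasing function $\zeta$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\chi(t)=\zeta(t-4)$ and $\sigma(t)=1-\zeta(2t)$, and, for $l\ge2$,

$$\phi_l(t)=\int_t^\infty(1-\zeta(4s))\,\zeta(s-l+1)\,ds .$$

Thus $0\le\phi_l\le l+1$. The function $\phi_l$ is constant on $[0,1/4]$, has slope $-1$ on $[1/2,l]$, and vanishes on $[l+1,\infty)$. Its derivatives are bounded independently of $l$.

Fix also a smooth convex function $e$ on $[0,\infty)$ that vanishes on $[0,2]$ and equals $t-3$ for $t\ge4$. With a constant $\Lambda$ chosen below, the confining term is

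$$A(x)=\Lambda\sum_{i=1}^qe(\|y_i\|)+\sum_{j=1}^J\frac{R_j}2\left[e\!\left(\frac{2\|z_j\|}{R_j}\right)+e\!\left(\frac{2\|z_j'\|}{R_j}\right)\right].$$

A *track* consists of a smooth function $G$, a smooth *exit signal* $\Gamma$ with values in $[0,1]$, and a number $\omega$ called its *depth*. The *trivial track* has $G=0$, $\Gamma=1$ and $\omega=0$.

Let $0<\delta<12^{-q}$. A track of *level 0* is specified by unit vectors $u_1,\dots,u_q$ and a tensor $Q$ with $\|Q\|_{\rm op}\le\delta$. With $U=u_1\otimes\dots\otimes u_q$ and $s_i=\langle u_i,y_i\rangle$, it is given by

$$G=-6^q-\langle U+Q,\,y_1\otimes\dots\otimes y_q\rangle\prod_i\chi(\|y_i\|),\qquad\Gamma=\sum_\varepsilon\prod_i\chi(\|y_i\|)\,\sigma(\varepsilon_is_i),$$

and $\omega=2\cdot6^q$. The sum is over sign vectors with $\prod\varepsilon_i=1$, and at most one of its terms is nonzero. A nonzero term requires $|s_i|>1/2$ and $\|y_i\|<6$ for all $i$. Hence

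$$\Gamma(x)\ne0\quad\Longrightarrow\quad|\langle U,y_1\otimes\dots\otimes y_q\rangle|>12^{-q}\,\|y_1\otimes\dots\otimes y_q\|. \tag{10}$$

Two tracks can be *joined* through a block $z\in\{z_j,z_j'\}$ that neither of them uses. Write $w=w_j$ and $R=R_j$, and choose a *key* $v\in\mathbb R^{d_j}$ with $\|v\|\le R$. With $r=\|z-v\|$, put

$$\theta=\zeta(r/w),\qquad\psi=w\,\phi_{5R/w}(r/w),\qquad\psi_0=w\,\phi_2(r/w).$$

Note that $0\le\psi\le6R$ and $0\le\psi_0\le R$. The joined track is

$$G=(1-\theta)(G_1-\Gamma_1\psi)+\theta\,(G_2-\omega_1-6R)-\psi_0,\qquad\Gamma=\theta\,\Gamma_2, \tag{11}$$

with $\omega=\omega_1+\omega_2+7R$. Finishing the first track switches on a slope that leads to the key, and the key opens the second track. Before that, nothing new is visible:

$$\Gamma_1(x)=0\ \text{ and }\ r\ge3w\quad\Longrightarrow\quad G(x)=G_1(x)\ \text{ and }\ \Gamma(x)=0. \tag{12}$$

To obtain a track of *level $j$*, join two tracks of level $j-1$ through $z_j$. Then join the result, as first track, with the trivial track through $z_j'$. The second join widens the exit signal. The depths satisfy $\omega^{(j)}=2\omega^{(j-1)}+14R_j$, so $\omega^{(j)}\le C2^j$.

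Call a track *pure* if all its tensors $Q$ vanish. By induction, pure tracks satisfy $-\omega\le G\le0$. Formula (11) takes a convex combination of $G_1$ and $G_2$. Hence deleting all the tensors $Q$ changes $G$ by at most $6^q\delta$ and leaves $\Gamma$ unchanged.

We take $\Lambda=\frac72(l_0+1)$, where $l_0=l_0(q)$ is a Lipschitz constant of $G$ for pure tracks of level 0.

**Lemma 4.2.** *Let $0<h\le1/2$ and $\beta=(h/(7q+7))^q$. If a pure track has $\Gamma(x)<1$, then there is an $x'$, differing from $x$ only in blocks used by the track, such that*

$$\|x'-x\|\le h,\qquad\Gamma(x')\ge\Gamma(x),\qquad(A+G)(x')\le(A+G)(x)-\beta .$$

*Proof:* Consider level 0. Renumbering the blocks and changing the signs of an even number of the $u_i$, we may assume that $s_2,\dots,s_q\ge|s_1|$. Then $\Gamma(x)$ equals its term with $\varepsilon=(1,\dots,1)$. Moving a block $y_i$ along the segment towards $2u_i$ does not decrease that term, and by convexity it does not increase $A$. We use only such moves.

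If some $\|y_i\|>5$, move that block by $h$. By convexity, $A$ drops by at least

$$h\Lambda\,\frac{\|y_i\|-3}{\|y_i\|+2}\ge(l_0+1)h,$$

so $A+G$ drops by at least $h$.

Otherwise all factors $\chi$ are, and remain, equal to 1, and $s_1<1$. Any $s_i<1$ can be raised by $t'\le1$ with a move of length at most $7t'$. Let $t=h/(7q+7)$. If $s_1\le-t$, raise $s_1$ by $t$. If $s_1>-t$, raise $s_1$ by $2t$, and raise to $t$ every other $s_i$ that is below $t$. In both cases $\prod s_i$ grows by at least $t^q=\beta$, and the move has length at most $h$.

Now consider a join of two tracks that have the stated property. The trivial track has it vacuously. If $r\le w$, then $\theta=1$, and the move for the second track works. If $r\ge2w$ and $\Gamma_1(x)<1$, then $\theta=0$, and the move for the first track works because it does not decrease $\Gamma_1$.

In the remaining cases, move $z$ by $h$ towards $v$. This does not decrease $\theta,\psi,\psi_0$ or $\Gamma$, and it does not increase $A$. Moreover, $G$ is nonincreasing in each of $\theta,\psi,\psi_0$, since $G_2-\omega_1-6R\le G_1-\Gamma_1\psi$. There are three possibilities.

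- If $w<r<2w$, then $\psi_0$ grows by $h$.
- If $2w\le r\le5R$, then $\theta=0$ and $\Gamma_1=1$ at $x$, and $\psi$ grows by $h$.
- If $r>5R$, then the term of $A$ that contains $z$ is at least $r-5R/2\ge r/2$. It is convex and vanishes at $v$, so it drops by at least $h/2$.

In each case $A+G$ drops by at least $h/2\ge\beta$. ∎

**Lemma 4.3.** *There is a constant $C_*$, depending only on $q$, such that every track of level $J$ satisfies $\|\nabla^k(A+G)\|\le C_*$ for $2\le k\le q+1$.*

*Proof:* The $k$-th derivative of the Euclidean norm is at most $C\|z\|^{1-k}$ in every dimension, and all our radial profiles are constant near zero. This bounds the derivatives of $A$ and of tracks of level 0.

In either join at level $j$, it also gives, for $0\le k\le q+1$,

$$\|\nabla^k\theta\|,\ \|\nabla^k\Gamma_1\|\le Cw_j^{-k},\qquad\|\nabla^k\psi\|,\ \|\nabla^k\psi_0\|\le C2^jw_j^{-k}.$$

Indeed, for $j\ge2$ the signal $\Gamma_1$ is a product of at most two cutoffs of width $w_{j-1}$ or $w_j$.

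Let $b_k$ bound the $k$-th derivatives of the two functions $G_1,G_2$ being joined. We may take $b_0\le C2^j$. By (11) and the Leibniz rule, for $k\ge1$,

$$\|\nabla^kG\|\le b_k+C\sum_{i=1}^kw_j^{-i}b_{k-i}+C2^jw_j^{-k}.$$

Summing over the levels gives $b_1\le C(4/3)^j$. For $k\ge2$, suppose that $b_2,\dots,b_{k-1}$ are bounded. The increase of $b_k$ at level $j$ is then at most $C(8/9)^j$, which is summable. Induction on $k$ completes the proof. ∎

A *strategy* chooses an infinite sequence of points, each as a function of the previous values of $G$. Let $\tau$ be the number of points that it chooses before the first one with $\Gamma\ne0$.

**Lemma 4.4.** *Let $n$ be large in terms of $q$ and $\delta$.*

1. *Let $M=\lfloor\delta^2d^q\rfloor$. For every strategy, some track of level $J$ has $\tau\ge2^JM$.*
2. *Let $M=\lfloor c_0d\rfloor$ if $q=2$, and $M=\lfloor c_0d^q/\log^{q-1}d\rfloor$ if $q\ge3$, with $c_0=c_0(q,\delta)>0$ small. There is a random track of level $J$ against which every strategy has $\Pr(\tau\ge2^{J-1}M)>1/2$.*

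*Proof:* Draw a key at level $j$ uniformly from its ball. It lies within $3w_j$ of a given point with probability at most $\pi_j=(5/6)^{jd_j}\le2^{-jd_j/4}$. Since $M\le n^q$,

$$2^jM\pi_j\le2^{-j}/100. \tag{13}$$

(1) At level 0, answer the first $M$ evaluations with $-6^q$. Let $\Pi$ project onto the span of the corresponding tensors $y_1\otimes\dots\otimes y_q$. By (2), some $U$ has $\|\Pi U\|\le\delta$. Take $Q=-\Pi U$. Then all the answers were correct, and $\tau\ge M$ by (10).

Consider a join in which the first track can always be chosen to force $\tau\ge N_1$, and the second to force $\tau\ge N_2$. Here $N_1\le2^jM$, and $N_2=0$ for the trivial track. Choose the first track against the given strategy. By (13), some key is at distance at least $3w_j$ from the $z$-blocks of the first $N_1$ points. By (12), these are also the first $N_1$ points against the joined track, and $\Gamma$ vanishes at them.

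With the first track and the key fixed, $G(x)$ is a known function of $x$ and $G_2(x)$. The rest of the strategy is therefore a strategy against the second track, which we choose accordingly. Since $\Gamma=\theta\Gamma_2$, we get $\tau\ge N_1+N_2$. Induction proves the claim.

(2) A $1/(2q)$-net of the unit sphere of $\mathbb R^d$ can be taken with at most $(1+4q)^d$ points. The norm $\|W\|_{\rm op}$ is at most twice the maximum of $|W|$ over $q$-tuples from the net. A Gaussian union bound therefore gives $K=K(q,\delta)$ such that $\|W\|_{\rm op}\le\delta\sqrt{Kd}$ with probability at least $1/2$.

At level 0, take $U$ random and $Q=W/\sqrt{Kd}$, conditioned on this event. Each evaluation is determined by one linear measurement of $\sqrt{Kd}\,U+W$. Lemma 4.1 with $a=144^{-q}$, together with (10), gives $\Pr(\tau<M)\le1/5$.

In every join, draw the two tracks and the key independently. Define the deficit of a random track with target $N$ as the supremum of $\mathbb E(N-\tau)_+$ over all strategies. We claim that deficits $f_1,f_2$ for targets $N_1,N_2$ give a deficit of at most

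$$f_1+f_2+N_1^2\pi_j \tag{14}$$

for the join, with target $N_1+N_2$.

To see this, run the strategy on $G_1$. Let $\tau_1$ be its time, truncated at $N_1$. Let $\tau_1'\le\tau_1$ count those points that also precede the first one within $3w_j$ of the key. This run is independent of the key, so $\mathbb E(\tau_1-\tau_1')\le N_1^2\pi_j$. By (12), the true run has the same first $\tau_1'$ points and answers, with $\Gamma=0$.

Conditionally on the first track and the key, the remainder is a strategy against the independent second track, with some time $\tau_2$. Since $\tau\ge\tau_1'+\tau_2$, we obtain (14).

Let $\eta_j$ be the deficit at level $j$ with target $2^jM$, divided by that target. Then $\eta_0\le1/5$, and (13) and (14) give $\eta_j\le\eta_{j-1}+2^{1-j}/100$. Thus $\eta_J\le0.22$, and Markov's inequality gives $\Pr(\tau<2^{J-1}M)\le0.44$. ∎

*Proof of Theorem 4.1:* The upper bound is in Theorem 3.1. For the lower bounds, choose $h\le1/2$ so small that $\beta\ge3C_*h^{q+1}$. Then choose $\delta<12^{-q}$ with $2\cdot6^q\delta\le C_*h^{q+1}$. Both depend only on $q$.

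Take a track of level $J$ and put $F=A+G$. Apply Lemma 4.2 to the corresponding pure track. It shows that wherever $\Gamma<1$, some step of length at most $h$ decreases $F$ by at least $2C_*h^{q+1}$. Define

$$f(x)=\frac{L\alpha^{q+1}}{C_*h^{q+1}}\,F\!\left(\frac{hx}\alpha\right).$$

Every $\alpha$-minimizer $x$ of $f$ then satisfies $\Gamma(hx/\alpha)=1$. By Lemma 4.3, $\|\nabla^kf\|\le L(\alpha/h)^{q+1-k}$ for $2\le k\le q+1$.

Since $A\ge A(0)=0$ and $|G|\le C2^J$, we have $f(0)-\inf f\le C_1L\alpha^{q+1}2^J$ for some $C_1=C_1(q)\ge1$. Take $J=\lfloor\log_2(T/C_1)\rfloor$. Then $0\le J\le n/40$, and $f$ satisfies Assumption 2.1.

As $A$ is known, a method with a fixed seed is a strategy, its output being counted as one further point. It fails unless it makes at least $\tau$ evaluations. Lemma 4.4, averaged over the seed in the randomized case, gives the three lower bounds. ∎

For second-order points we obtain the following separation.

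**Theorem 4.2.** *There are universal constants $c,C>0$ with the following property. Let $n\ge C$, $\kappa\ge C$ and $C\le T_\epsilon\le2^{n/40}$. Consider the functions that satisfy Assumption 2.1 with $q=2$ and have a $\kappa\sqrt{L\epsilon}$-Lipschitz gradient. The deterministic and randomized complexities of finding an $\epsilon$-second-order point satisfy*

$$c\,n^2T_\epsilon\le N_{\rm det}\le Cn^2T_\epsilon,\qquad c\,nT_\epsilon\le N_{\rm rand}\le Cn\kappa T_\epsilon\log(n\kappa).$$

*The same bounds hold for $\alpha$-minimizers with $\alpha=2\sqrt{\epsilon/L}$. The deterministic bounds also hold without the assumption on the gradient.*

*Proof:* By (1), every $\epsilon$-second-order point is such an $\alpha$-minimizer. The functions in Theorem 4.1 satisfy $\|\nabla^2f\|\le CL\alpha=2C\sqrt{L\epsilon}$, which gives the lower bounds. The upper bounds are Theorems 3.1 and 3.2. ∎

## 5. Final remarks

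In the range of Theorem 4.2, and for fixed $\kappa$, the gap between $n^2$ and $n$ discussed in [6] is intrinsic at second order. No search step or reuse of past evaluations lets a deterministic method avoid it. Lemma 4.1 explains why the gap closes at higher orders. Information of size $a$ about the whole hidden tensor yields information of size only $a^{q-1}$ about one factor, and this can be amplified only when $q=2$.

Several questions remain open. We do not know whether the factor $\log^{q-1}n$ is necessary; it enters only through (F3). The restriction $T\le2^{n/40}$ comes from using new blocks at each level, so our lower bounds do not cover $\alpha\to0$ in a fixed dimension. We have also not determined the dependence of the randomized second-order complexity on $\kappa$.

Finally, our upper bounds rely on exact values and small difference steps, and for $q\ge3$ on global minimization of polynomial models. They establish the optimal number of evaluations, but not an efficient running time.
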